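# Exact Mass Transportation in Fixed Time by Local Density Feedback for Controllable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical optimal transport reaches its target exactly, but its control is computed from the initial density. Local density feedback needs no such information, but for underactuated systems it has only been known to converge asymptotically. We combine the two advantages for controllable linear systems with unbounded inputs. The reference may be any smooth positive solution of the continuity equation, stationary or moving, that satisfies polynomial growth and stretched-exponential tail bounds. For each $T>0$ we construct a feedback that uses only the density and its gradient at the agent's own state, and that is time-invariant when the reference is. From every initial density the closed loop has an entropy solution. Along every such solution the $L^1$ error is non-increasing and vanishes from time $T$ on. The control energy is finite under a moment condition on the initial density. For underactuated systems and stationary targets, no feedback that emulates a single Markov diffusion can achieve arbitrarily short settling times. The result extends to globally feedback linearizable systems when the assumptions hold in the linearizing coordinates.

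## 1 Introduction

When a large population of identical agents has to be controlled, the specification is often a probability density on the state space. Dynamical optimal transport (DOT) carries one given density to another, exactly and in a prescribed time [2, 3, 4]. Its control is computed from the initial density and does not correct errors in it. Local density feedback instead lets each agent choose its input from the density near its own state. It corrects deviations as they occur, at the price of converging only as $t\to\infty$.

Wu, Lin and Feng [1] developed the second approach for underactuated systems with drift. Their controller turns the continuity equation into the Fokker–Planck–Kolmogorov (FPK) equation of a stochastic port-Hamiltonian system. They obtain narrow convergence under structural assumptions, and necessary and sufficient conditions for linear systems with Gaussian targets. They present the method as a trade, in which the exact finite-horizon transfer of DOT is given up for stability and locality.

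This paper shows that, for controllable linear systems, exact finite-time transfer need not be given up. The idea is to emulate infinitely many diffusions at once. At each state, the value of the density is cut into horizontal layers. The part below the reference follows a controller of the type used in [1]. The excess is spread over a stack of layers, each with its own reference diffusion. These diffusions become faster as the excess tends to zero or to infinity. Mass can pass between layers only downward, and the fast layers carry it to the places where the density falls short of the reference. We prove that the $k$-th halving of the error takes time $O(k^{-2})$.

The closest earlier results are the following. Local feedback gives exponential convergence for velocity-controlled agents [5, 6, 7], and exponential or asymptotic convergence for noisy driftless nonholonomic agents [8]. A nonlocal feedback assigns any exponential rate to a Wasserstein gradient flow near its equilibrium [9]. Finite-time steering has been obtained with time-dependent controls, for instance for a one-dimensional FPK equation [10] and, using projections of the whole distribution, for linear systems [11]. We know of no earlier time-invariant local feedback that gives finite-time convergence for an underactuated system with drift, even for the double integrator with a Gaussian target.

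Several ingredients come from elsewhere. Moving only the excess mass is the idea of the filling scheme [12], and it was used for swarms in [8, 13]. Our notion of solution and our existence proof follow the kinetic approach to conservation laws [14, 15]. Finite-time extinction caused by a singular diffusivity is classical for nonlinear heat equations [16]. Our reference diffusions are Markovian projections [18] of Föllmer bridges [17]. Their analysis is in the spirit of Poincaré inequalities proved along trajectories [19].

The paper makes two contributions.

1. For a controllable linear system and a smooth positive reference satisfying growth and tail bounds, we construct a local feedback under which every initial density coincides with the reference after a prescribed time (Theorem 1). The reference need not be Gaussian, log-concave or stationary.
2. We show that controllability is necessary. We also show that, for underactuated systems and stationary targets, controllers that emulate one Markov diffusion obey a speed limit that no choice of gains removes (Section 5). This covers the controllers of [1].

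The results concern the continuum model with exact density measurements and unbounded inputs. The feedback is discontinuous in the density and its gains are unbounded. We do not prove uniqueness of closed-loop solutions; the conclusions hold for all of them.

Section 2 formulates the problem. Section 3 constructs the reference diffusions, and Section 4 gives the controller and the main theorem. Section 5 contains the converse results and Section 6 the examples. Technical proofs are in the Appendix.

*Notations.* We write $X=B^\top\nabla$, $\Delta_B=\operatorname{div}(BB^\top\nabla)$ and $a\wedge b=\min(a,b)$. The centered ball of radius $R$ is $\mathcal B(R)$. For a measure $\lambda$, $\|\lambda\|$ is its total variation and $\lambda^+$ its positive part. A double integral is over time and space. We fix a smooth radial non-increasing $\chi$, equal to $1$ on $\mathcal B(1)$ and to $0$ outside $\mathcal B(2)$, and put $\chi_l(x)=\chi(x/l)$. The letter $C$ denotes a large constant that may change from line to line. Statements about solutions at time $t$ hold for almost every $t$.

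## 2 Problem formulation

Each agent obeys $\dot x=Ax+Bu$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\operatorname{rank}B=m$. The density of the ensemble satisfies
$$\partial_t\rho+\operatorname{div}\big(\rho(Ax+Bu)\big)=0. \tag{1}$$
A *reference* is a pair of smooth maps $\pi(t,x)=e^{-H(t,x)}$ and $v(t,x)$ on $[0,\infty)\times\mathbb R^n$ such that each $\pi(t,\cdot)$ is a probability density. We study the following problem.

> *Given a reference and $T>0$, find a feedback $u=\kappa(t,x,\rho(t,x),X\rho(t,x))$ under which $\|\rho(t)-\pi(t)\|_1$ never increases and vanishes for $t\ge T$, whatever the initial density. The map $\kappa$ must not depend on $t$ if the reference does not.*

**Assumption H1.** The pair $(\rho,u)=(\pi,v)$ solves (1).

**Assumption H2.** There are $\alpha,C>0$ such that, for all $t$ and $x$,
$$|H|+|\nabla H|+|v|\le C(1+|x|)^C,\qquad \int e^{|x|^\alpha}\pi(t,x)\,dx\le C.$$

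**Assumption H3.** The pair $(A,B)$ is controllable.

Assumption H1 says only that the ensemble can follow the reference. Assumption H3 is shown to be necessary in Section 5.

We call a probability density $\rho_0$ *admissible* if
$$\int\big(|x|+\ln(1+\rho_0)\big)^q\rho_0\,dx<\infty\quad\text{for all }q\ge1.$$
Admissibility is used only in part (iii) of Theorem 1.

In the proofs we take $(A,B)$ in Brunovský form. Linear changes of state and input and linear state feedback preserve the assumptions and the form of $\kappa$. They also preserve finite energy, because we will bound the moments of $\rho$.

Let $\Gamma_t=\int_0^te^{sA}BB^\top e^{sA^\top}ds$. There is a diagonal matrix $\Lambda_t$, with entries in $\{1,t,\dots,t^{n-1}\}$, such that $\Lambda_tB=B$ and $\Lambda_tA\Lambda_t^{-1}=tA$. Hence $\Gamma_t=t\Lambda_t\Gamma_1\Lambda_t$, and for $0<t\le1$,
$$C^{-1}t^{2n-1}I\preceq\Gamma_t\preceq CI,\qquad |\Gamma_t^{-1/2}e^{tA}B|\le Ct^{-1/2}. \tag{2}$$
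The same bounds hold with $-A$ in place of $A$.

## 3 Fast stochastic reference dynamics

### 3.1 Construction

For $D\ge1$ and a smooth map $c$, consider the FPK operator
$$L\sigma=D\Delta_B\sigma-\operatorname{div}\big((Ax+Bc)\sigma\big). \tag{3}$$
As in [1], $\partial_t\sigma=L\sigma$ is equation (1) with $u=c-DX\ln\sigma$. We need operators of this form that deliver mass quickly to any set of moderate size. In this section, constants depend only on $(A,B)$.

Fix $R\ge2$ and let $\psi$ be the density of $\mathscr N(0,R^2I)$. Put
$$\tau=R^{-3n-7},\qquad D=C_0R^2\tau^{1-2n}.$$
Let $G_s$ be $2D$ times the Gramian of $(-A,B)$ over time $\tau-s$. By (2), we can choose $C_0\ge1$ so that $G_0\succeq2R^2I$.

**Lemma 1.** *There is an adapted centered Gaussian process $(y_s,w_s)$, $0\le s\le\tau$, with*
$$dy_s=(-Ay_s+Bw_s)\,ds+\sqrt{2D}\,B\,dW_s,$$
*such that $y_0$ and $y_\tau$ are independent with density $\psi$, and*
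$$\int_0^\tau\mathbb E|w_s|^2ds\le CD\ln R,\qquad \mathbb E|w_s|^2\le R^C,\qquad R^{-C}I\preceq\operatorname{Cov}(y_s)\preceq R^CI. \tag{4}$$

*Proof.* Start from the process with $w=0$ and $y_0\sim\psi$. Given the path up to time $s$, $y_\tau$ is Gaussian with mean $\bar y_s=e^{-(\tau-s)A}y_s$ and covariance $G_s$.

Reweight the law by the ratio of $\psi$ to the density of $\mathscr N(\bar y_0,G_0)$, evaluated at $y_\tau$. Under the new law, $y_0$ and $y_\tau$ are independent with density $\psi$. Given $y_0$, the ratio is proportional to
$$\exp\big(-\tfrac12y_\tau^\top Sy_\tau-y_\tau^\top G_0^{-1}\bar y_0\big),\qquad S=R^{-2}I-G_0^{-1},$$
and $R^2I\preceq S^{-1}\preceq2R^2I$. By Girsanov's theorem, the new law is that of the stated equation with
$$w_s=-2DB^\top e^{-(\tau-s)A^\top}(S^{-1}+G_s)^{-1}\big(\bar y_s+S^{-1}G_0^{-1}\bar y_0\big).$$
This is linear in $(y_0,y_s)$, with coefficients bounded by $CD$.

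The relative entropy of the new law with respect to the old one is
$$\frac1{4D}\int_0^\tau\mathbb E|w_s|^2ds=\mathbb E\,\mathrm{KL}\big(\psi\,\|\,\mathscr N(\bar y_0,G_0)\big)\le\tfrac12\ln\det(G_0/R^2)+C\le C\ln R.$$
The same bound holds for the marginals at time $s$. Hence each eigenvalue $\omega$ of the new covariance of $y_s$, relative to the old one, satisfies $\omega-1-\ln\omega\le C\ln R$. The old covariance lies between $C^{-1}I$ and $R^CI$, and (4) follows. ∎

Let $\gamma_s$ be the density of $y_s$. Define
$$\nu=\frac1\tau\int_0^\tau\gamma_s\,ds,\qquad \bar w(x)=\frac1{\tau\nu(x)}\int_0^\tau\gamma_s(x)\,\mathbb E[w_s\mid y_s=x]\,ds,\qquad c=-\bar w+2DX\ln\nu. \tag{5}$$
These functions are smooth. Since $\gamma_0=\gamma_\tau$, Itô's formula gives $\operatorname{div}(\nu(-Ax+B\bar w))=D\Delta_B\nu$. Therefore $L\nu=0$ for the operator (3) with this $c$. Moreover,
$$R^{-C}e^{-|x|^2/R^2}\le\nu(x)\le R^Ce^{-|x|^2/R^C},\qquad |\bar w|+|c|+D|\nabla\ln\nu|\le R^C|x|. \tag{6}$$
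The upper bounds follow directly from (4). For the lower bound, (4) gives $\mathbb E|y_s-y_0|^2\le R^Cs$. Thus $\operatorname{Cov}(y_s)\succeq\frac12R^2I$ on an initial interval of length $R^{-C}$.

The next estimate is the property of these diffusions that we will use. It says that a function which vanishes on a substantial set at all times can be kept away from zero elsewhere only by a large source.

**Proposition 1.** *Let $\theta:\mathbb R\times\mathbb R^n\to[0,1]$ be measurable and vanish outside a time interval $J$ of length at most $1$. Suppose that $\lambda=(\partial_t-L)(\nu\theta)$ is a finite measure and that $\int_{\{\theta(t,\cdot)=0\}}\psi\ge b>0$ for almost every $t$. Then, for all $K\ge1$,*
$$\iint\theta\,(\nu+\psi)\le Cb^{-2}K^2\tau\ln R\,\|\lambda\|+2e^{-K}.$$

### 3.2 Proof of Proposition 1

*Step 1: approximation.* By (5), we have $(\partial_t-L)(\nu\theta)=\nu\mathcal P\theta$, where
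$$\mathcal P=\partial_t+(Ax-B\bar w)\cdot\nabla-D\Delta_B.$$
Put $\varphi=\theta+e^{-K}$. Inequality (A3) of the Appendix, with $\zeta=1$, gives
$$D\iint\nu\,\frac{|X\theta|^2}{\varphi}\le2K\|\lambda\|. \tag{7}$$
In the identity
$$\nu\mathcal P(\chi_l\theta)=\chi_l\lambda+\nu\theta\,\mathcal P\chi_l-2D\nu\,X\chi_l\cdot X\theta,$$
the last two terms tend to $0$ in $L^1$ as $l\to\infty$, by (6) and (7). Now mollify $\chi_l\theta$ and use the commutator lemma quoted in the proof of Lemma A2. We obtain $\theta_i\in C_c^\infty$, with values in $[0,1]$ and time supports in a fixed bounded interval, such that
$$\theta_i\to\theta\ \text{a.e.},\qquad X\theta_i\to X\theta\ \text{in }L^2(\nu\,dx\,dt),\qquad \limsup_i\iint\nu|\mathcal P\theta_i|\le\|\lambda\|.$$

*Step 2: comparison along paths.* Extend the process of Lemma 1 to $[0,2\tau]$ by restarting it from $y_\tau$ with fresh noise. For $s\in[\tau,2\tau]$, the point $y_s$ has density $\gamma_{s-\tau}$ and is independent of $y_0$. By Itô's formula,
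$$\theta_i(t-s,y_s)-\theta_i(t,y_0)=\int_0^s\big[-\mathcal P\theta_i+(w_{s'}-\bar w)\cdot X\theta_i\big](t-s',y_{s'})\,ds'+\text{martingale}.$$
Multiply by the indicator of $\{\theta(t,y_0)=0\}$. This depends only on $y_0$, so the martingale term keeps mean zero. Take expectations, integrate over $t\in\mathbb R$, and let $i\to\infty$. With
$$M=\sup_{0\le s\le\tau}\iint\theta\gamma_s\le1,$$
independence gives
$$bM\le2\tau\|\lambda\|+2\int_J\int_0^\tau\mathbb E\big[|w_s-\bar w(y_s)|\,|X\theta(t,y_s)|\big]\,ds\,dt. \tag{8}$$

*Step 3: closing the estimate.* If $s$ is chosen uniformly in $[0,\tau]$, then $\bar w(y_s)$ is the conditional mean of $w_s$ given $y_s$. By Jensen's inequality,
$$\int_0^\tau\mathbb E\big[|w_s-\bar w(y_s)|^2\varphi(t,y_s)\big]ds\le4\int_0^\tau\mathbb E\big[|w_s|^2\varphi(t,y_s)\big]ds.$$
Since $w_s$ is a centered Gaussian vector, splitting at $|w_s|^2=8K\,\mathbb E|w_s|^2$ gives
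$$\mathbb E\big[|w_s|^2\varphi(t,y_s)\big]\le CK\,\mathbb E|w_s|^2\,\big(\mathbb E\,\theta(t,y_s)+e^{-K}\big).$$
By (4), the integral of the right side over $J\times[0,\tau]$ is at most $CKD\ln R\,(M+e^{-K})$.

Apply the Cauchy–Schwarz inequality to (8), with weight $\varphi$, and use (7). With $Z=K^2\tau\ln R\,\|\lambda\|$, we get
$$bM\le CZ+C\sqrt{Z(M+e^{-K})}.$$
So either $M\le e^{-K}$ or $M\le Cb^{-2}Z$. Both $\iint\theta\nu$ and $\iint\theta\psi$ are at most $M$. ∎

## 4 Mass transportation in fixed time

### 4.1 Control by layering

Fix integers $r\ge1$ and $N\ge2$. For $k\in\mathbb Z$, put
$$R_k=(N+|k|)^r,\qquad \epsilon_k=2^{-k}.$$
Let $\psi_k,\nu_k,c_k,D_k,L_k$ be the objects of Section 3 for $R=R_k$, and put $v_k=c_k-D_kX\ln\nu_k$. The reference gets the index $\infty$:
$$\nu_\infty=\pi,\qquad v_\infty=v,\qquad \epsilon_\infty=D_\infty=1,\qquad c_\infty=v+X\ln\pi.$$
By H1, $\partial_t\pi=L_\infty\pi$.

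Define the levels
$$\Pi_k=\pi+\sum_{k\le j<\infty}\epsilon_j\nu_j,\qquad \Pi_\infty=\pi.$$
By (6), they are $C^1$ functions. They decrease to $\pi$ as $k\to\infty$ and increase to $\infty$ as $k\to-\infty$. Any density splits as $\rho=\sum_{k\le\infty}\rho^k$, where
$$\rho^\infty=\rho\wedge\pi,\qquad \rho^k=\rho\wedge\Pi_k-\rho\wedge\Pi_{k+1}.$$
The function $\theta_k=\rho^k/(\epsilon_k\nu_k)\in[0,1]$ is the filled fraction of layer $k$. Larger indices lie lower in the stack.

The controller is
$$u=v-X\ln\frac\rho\pi\qquad\text{if }0<\rho\le\pi, \tag{9}$$
and, if $\Pi_{k+1}<\rho\le\Pi_k$,
$$u=\frac1\rho\Big[\sum_{k<j\le\infty}\epsilon_j\nu_jv_j+(\rho-\Pi_{k+1})\Big(v_k-D_kX\ln\frac{\rho-\Pi_{k+1}}{\nu_k}\Big)\Big]. \tag{10}$$
Where $\rho=0$ we set $u=v$. This is a feedback of the required form. It depends on $t$ only through the reference, and it equals $v$ when $\rho\equiv\pi$. Its flux is
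$$\rho u=\sum_{k\le\infty}F_k,\qquad F_k=\rho^kv_k-D_k\epsilon_k\nu_kX\theta_k. \tag{11}$$
The closed loop is therefore $\partial_t\rho=\sum_{k\le\infty}L_k\rho^k$.

Every level $\Pi_k$ solves this nonlinear equation. We impose the usual entropy condition relative to these solutions (compare [15]): the minimum of $\rho$ and a level must be a supersolution.

**Definition 1.** A *solution* with initial density $\rho_0$ is a measurable family of probability densities $\rho(t)$, $t>0$, extended by zero to $t<0$, such that for every $k\in\mathbb Z$ the distribution
$$\mu_k=\partial_t(\rho\wedge\Pi_k)-\sum_{k\le j\le\infty}L_j\rho^j-\delta_{t=0}\,(\rho_0\wedge\Pi_k(0)) \tag{12}$$
is nonnegative.

**Theorem 1.** *Suppose that Assumptions H1–H3 hold. There is an integer $r$, depending only on $(A,B)$ and the constants in H2, with the following property. Let $T>0$ and $N\ge\max(2,4/T)$. Under the controller (9)–(10), every probability density $\rho_0$ has a solution, and every solution satisfies:*

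*(i) $\|\rho(t)-\pi(t)\|_1$ is non-increasing and at most $\|\rho_0-\pi(0)\|_1$;*

*(ii) $\rho(t)=\pi(t)$ for $t\ge T$;*

*(iii) if $\rho_0$ is admissible, then $X\rho$ is locally integrable, (1) holds in the sense of distributions with $u$ given by (9)–(10), and*
$$\int_0^T\!\!\int\rho\,\big(|u|^2+|x|^q\big)\,dx\,dt<\infty\quad\text{for all }q\ge1.$$

Existence and (iii) are proved in the Appendix.

### 4.2 Proof of Theorem 1 (i) and (ii)

Constants in this subsection depend only on $(A,B)$ and the constants in H2. In particular, they do not depend on $r$, $N$, $k$ or $\rho_0$.

*Step 1: mass moves only downward.* Let $a_k(t)=\int(\rho-\Pi_k)_+\,dx$ be the mass above level $k$, and let $a_k(0)$ be its value for $\rho_0$. Test (12) with a function of time multiplied by $\chi_l$. As $l\to\infty$, the terms containing $L_j$ vanish, by H2, (6) and $\rho^j\le\epsilon_j\nu_j$. Thus
$$a_k(t)=a_k(0)-\mu_k([0,t]\times\mathbb R^n). \tag{13}$$
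As $k\to\infty$, $a_k$ increases to $a_\infty=\frac12\|\rho-\pi\|_1$. This proves (i).

Let $d=(\pi-\rho)_+$ be the deficit, so that $\|d(t)\|_1=a_\infty(t)$. Taking differences in (12), and then the limit $k\to\infty$, we find that for $t>0$,
$$(\partial_t-L_j)\rho^j=\mu_j-\mu_{j+1}\quad(j\in\mathbb Z),\qquad (\partial_t-L_\infty)d=-\mu_\infty, \tag{14}$$
where $\mu_\infty$ is a finite nonnegative measure.

Fix $k\ge0$ and write $z=N+k$ and $\varepsilon=2^{-k}\ge2^{-z}$. We will show that, for $t_1\ge0$,
$$a_\infty\le\varepsilon\ \text{ on }(t_1,\infty)\quad\Longrightarrow\quad a_\infty\le\varepsilon/2\ \text{ on }(t_1+2z^{-2},\infty). \tag{15}$$
Since $a_\infty\le1$ and $\sum_{k\ge0}2(N+k)^{-2}\le4/N\le T$, this gives (ii).

Suppose that (15) fails. Then $\varepsilon/2<a_\infty\le\varepsilon$ on $J=(t_1+z^{-2},\,t_1+2z^{-2})$. For $j\in\mathbb Z$ and $t>t_1$ we have $\|\rho^j(t)\|_1\le\varepsilon$. By (13), the mass of $\mu_j$ on $\{t>t_1\}$ is also at most $\varepsilon$. Approximating $\mathbf 1_J$ by smooth functions in (14), we obtain
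$$\big\|(\partial_t-L_j)(\mathbf 1_J\rho^j)\big\|\le4\varepsilon. \tag{16}$$
Since $z\ge2$, constant factors can be absorbed into powers $z^C$.

*Step 2: the deficit occupies a large set.* By H2, there is $C$ with
$$\int_{|x|>z^C}(1+|c_\infty|)\,\pi\,dx\le2^{-z}/4.$$
As $d\le\pi$, it follows that $\|c_\infty d(t)\|_1\le z^C\varepsilon$ for $t>t_1$. It also follows that $d(t)$ has mass at least $\varepsilon/4$ in $\mathcal B(z^C)$ for $t\in J$.

Let $\eta(t)$ increase smoothly from $0$ at $t_1$ to $1$ at $t_1+z^{-2}/2$. Apply Lemma A1 to $\eta d$ and discard the negative source $-\eta\mu_\infty$. With the exponent $p>1$ of that lemma, we get $\|d(t)\|_p\le z^C\varepsilon$ for $t\in J$. By Hölder's inequality, there is $C_1\ge1$ such that
$$\big|\{d(t)>0\}\cap\mathcal B(z^{C_1})\big|\ge z^{-C_1},\qquad t\in J. \tag{17}$$

*Step 3: the fast layers are nearly empty.* Let $j\in\mathbb Z$ satisfy $R_j\ge z^{C_1}$. The function $\theta_j$ vanishes wherever $d>0$. By (16) and (17), Proposition 1 applies to $\mathbf 1_J\theta_j$ with
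$$b=C^{-1}R_j^{-n-1},\qquad \|\lambda\|\le4\varepsilon/\epsilon_j.$$
Take $K=(n+4)R_j$. Since $|j|\le R_j$ and $k\le R_j$, we have $\epsilon_je^{-K}\le\varepsilon R_j^{-n-2}$. Recalling that $\tau=R_j^{-3n-7}$, we get
$$\epsilon_j\int_J\int\theta_j\,(\nu_j+\psi_j)\le C\varepsilon R_j^{-n-2}. \tag{18}$$
Because $\sum_jR_j^{-2}\le2$, there is $C_2\ge C_1$ such that
$$\sum_{j:\,R_j\ge z^{C_2}}\int_J\int\rho^j\le\frac{\varepsilon}{4z^2}.$$

*Step 4: a slow layer occupies a large set.* Assume $r\ge C_2$. Then $R_j<z^{C_2}$ implies $|j|<k$, so there are at most $2z$ such layers. The sum of $\int_J\int\rho^j$ over all $j\in\mathbb Z$ equals $\int_Ja_\infty>\varepsilon/(2z^2)$. By Step 3, some $j$ with $R_j<z^{C_2}$ satisfies
$$\int_J\int\rho^j\ge\frac{\varepsilon}{8z^3}.$$
For this $j$ we have $\epsilon_j\le2^z$. By (6), there is $C$ with
$$\epsilon_j\int_{|x|>z^C}(1+|c_j|)\,\nu_j\,dx\le\frac{2^{-z}}{16z^3}.$$
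Hence $\int_J\int|c_j|\rho^j\le z^C\varepsilon$, and $\rho^j$ has integral at least $\varepsilon/(16z^3)$ over $J\times\mathcal B(z^C)$. Lemma A1 and (16) give $\|\rho^j\|_{L^p(J\times\mathbb R^n)}\le z^C\varepsilon$. By Hölder's inequality, there is $C_3\ge C_2$ such that
$$\big|\{\rho^j>0\}\cap\big(J\times\mathcal B(z^{C_3})\big)\big|\ge z^{-C_3}. \tag{19}$$

*Step 5: contradiction.* Assume $r\ge C_3$, so that $R_k=z^r\ge z^{C_3}$. On the set (19) we have $\rho>\Pi_{j+1}\ge\Pi_k$, because $j<k$. Thus $\theta_k=1$ there. Applying (18) to layer $k$, for which $\epsilon_k=\varepsilon$, we find
$$C^{-1}z^{-C_3}R_k^{-n}\le\int_J\int\theta_k\psi_k\le CR_k^{-n-2}.$$
This says that $z^{2r-C_3}\le C$. Since $z\ge2$, it is false once $r$ exceeds a constant. With this choice of $r$, (15) holds. ∎

**Remark 1.** The layers with finite index depend on the reference only through the constants in H2. One stack therefore serves all references that share these constants.

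**Remark 2.** All the proofs apply to a reference given only on $[0,T']$, with $T'>T$. The reference can then be an optimal DOT trajectory satisfying H2, such as the interpolation between nondegenerate Gaussians in [3]. From the nominal initial density, the closed loop applies the optimal control, by (i). From every other initial density, it still reaches the terminal density exactly.

## 5 Converse results

### 5.1 Necessity of controllability

**Corollary 1.** *Let the reference satisfy H1 and H2. The following are equivalent.*

1. *The pair $(A,B)$ is controllable.*
2. *For each $T>0$, a local feedback has properties (i)–(iii) of Theorem 1.*
3. *For each admissible $\rho_0$, some control with finite energy on bounded time intervals produces a solution of (1) with $\|\rho(t)-\pi(t)\|_1\to0$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that $(A,B)$ is not controllable. The Kalman decomposition has a component $x_u$ with $\dot x_u=A_ux_u$. Test (1) with $\phi(t,x_u)\chi_l(x)$ and let $l\to\infty$. This shows that the $x_u$-marginal of $\rho$ is transported by $e^{tA_u}$ under every control of finite energy. Two admissible densities whose $x_u$-marginals have disjoint supports therefore stay at $L^1$ distance $2$. They cannot both approach $\pi$. ∎

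### 5.2 A speed limit for a single reference diffusion

Let $\pi$ be stationary and satisfy H2, and write $\langle\cdot\rangle$ for the mean under $\pi$. Suppose that a closed loop is the forward equation of a Markov process that preserves $\pi$. By linearity and positivity,
$$\rho_0\le M\pi\quad\Longrightarrow\quad\rho(t)\le M\pi. \tag{20}$$
This applies to the controllers of [1], whatever their interconnection and damping matrices. It also applies to time-varying gains and to noise injected through the input. The next bound adapts the conductance argument for lifted Markov chains [20]; see also [21].

**Proposition 2.** *Let $m<n$. Let $\phi:\mathbb R^n\to[0,1]$ be smooth and nonconstant, with bounded gradient and $X\phi=0$. Suppose that a solution of (1) starts from $\rho_0=\phi\pi/\langle\phi\rangle$, satisfies (20), and has $\rho u$ integrable on bounded time intervals. Then*
$$\|\rho(t)-\pi\|_1\ge\frac{2}{\langle\phi\rangle}\Big(\operatorname{Var}_\pi\phi-t\,\big\langle|Ax\cdot\nabla\phi|\big\rangle\Big).$$

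*Proof.* Since $X\phi=0$, we have $\frac d{dt}\int\phi\rho=\int\rho\,Ax\cdot\nabla\phi$. By (20), its absolute value is at most $\langle|Ax\cdot\nabla\phi|\rangle/\langle\phi\rangle$. It remains to note that $\int\phi(\rho_0-\pi)=\operatorname{Var}_\pi\phi/\langle\phi\rangle$ and that $\int\phi(\rho-\pi)\le\frac12\|\rho-\pi\|_1$. ∎

Such a function $\phi$ exists whenever $m<n$. The settling time of these controllers thus has a positive lower bound that depends only on $(A,B)$ and $\pi$.

## 6 Examples and nonlinear systems

### 6.1 The kinetic model

Consider $\dot x_1=x_2$, $\dot x_2=u$ and the Gibbs density $\pi\propto\exp(-V(x_1)-\frac12|x_2|^2)$. Assumption H1 holds with $v=-\nabla V$. Assumption H2 holds if $V$ is smooth, $\nabla V$ has polynomial growth, and $V(x_1)\ge C^{-1}|x_1|^\delta-C$ for some $\delta>0$. Theorem 1 then gives any prescribed settling time, however high the barriers of $V$.

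For comparison, take $x_1,x_2\in\mathbb R$ and $V=(1+x_1^2)^{1/4}$. Let $\phi(x_1)$ rise from $0$ to $1$ on $[l^2,l^2+l]$. For large $l$, both $\langle\phi\rangle$ and $\operatorname{Var}_\pi\phi$ are of order $le^{-l}$, while $\langle|x_2\phi'|\rangle\le Ce^{-l}$. By Proposition 2, a closed loop satisfying (20) still has error at least $1/C$ at time $l/C$. For this target, such a closed loop does not even converge uniformly over admissible initial densities.

### 6.2 Feedback linearizable systems

**Corollary 2.** *Consider $\dot x=f(x)+g(x)u$. Suppose that a smooth diffeomorphism $\xi=\Phi(x)$ of $\mathbb R^n$ and a smooth feedback $u=U_0(\xi)+U_1(\xi)\tilde u$, with $U_1$ invertible, turn it into a controllable linear system. Suppose that the transformed reference satisfies H1 and H2.*

*Then, for each $T>0$, a feedback $u=\kappa(t,x,\rho,g^\top\nabla\rho)$ has properties (i) and (ii) of Theorem 1, with solutions defined in the coordinates $\xi$. It is time-invariant if the reference is. The control energy on $[0,T]$ is finite if, in addition, $U_1$ is bounded, $U_0$ has polynomial growth, and the transformed initial density is admissible.*

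*Proof.* The transformed density is $\tilde\rho(\Phi(x))=\rho(x)/|\det D\Phi(x)|$. This change preserves $L^1$ distances. Moreover, $\tilde\rho$ and $X\tilde\rho$ are functions of $x$, $\rho$ and $g^\top\nabla\rho$. Apply Theorem 1 to $\tilde\rho$. ∎

For instance, the three-dimensional system of [1] is
$$\dot x_1=x_2,\qquad \dot x_2=-x_1-\omega(x_1)x_3,\qquad \dot x_3=u.$$
It is linearized by $\xi=(x_1,x_2,-x_1-\omega(x_1)x_3)$, and the input $v=\omega(x_1)x_2$ preserves $\mathscr N(0,I_3)$. Suppose that $\omega$ is smooth and bounded away from zero and that $\omega'$ has polynomial growth. Then Corollary 2 applies, and a time-invariant local feedback carries every initial density exactly to $\mathscr N(0,I_3)$ by time $T$.

## 7 Conclusion

For controllable linear systems and references satisfying H1 and H2, exact transportation in a prescribed time is compatible with locality, $L^1$ stability and ignorance of the initial density. In the underactuated case, arbitrarily short transfers to a stationary target cannot be obtained by emulating a single diffusion. A stack of diffusions indexed by the local excess of mass achieves them. We have not treated uniqueness of solutions, finite populations, bounded inputs, or nonlinear systems that are not feedback linearizable.

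## 8 Appendix

### 8.1 Two lemmas on linear FPK equations

Let $p>1$ be the conjugate exponent of $8n^2$. Let $Q_t(y,\cdot)$ be the density of $\mathscr N(e^{tA}y,2D\Gamma_t)$.

**Lemma A1.** *Let $L$ be as in (3). Let $\sigma\in L^\infty(-\infty,t_*;L^1)$ vanish for $t<t_0$. Suppose that $c\sigma\in L^1$ and that $\lambda=(\partial_t-L)\sigma$ is a finite measure. Then*
$$\sigma(t,x)=\int_{s<t}Q_{t-s}(y,x)\,\lambda(ds,dy)+\int_{s<t}X_yQ_{t-s}(y,x)\cdot(c\sigma)(s,y)\,ds\,dy. \tag{A1}$$
*For $0<t\le1$, uniformly in $y$ and in $D\ge1$,*
$$\|Q_t(y,\cdot)\|_p\le Ct^{-1/8},\qquad \|X_yQ_t(y,\cdot)\|_p\le Ct^{-5/8}.$$
*If $t_*-t_0\le1$, then $\|\sigma\|_{L^p_{t,x}}\le C(\|\lambda\|+\|c\sigma\|_1)$. For fixed $D,t_0,t_*$, a family with $\|\lambda\|+\|c\sigma\|_1$ bounded is precompact in $L^1_{\rm loc}$.*

*Proof.* Formula (A1) follows by testing the equation with $\int_{t>s}\int Q_{t-s}(y,x)\phi(t,x)\,dx\,dt$, where $\phi\in C_c^\infty$. This test function is smooth and decays rapidly in $y$.

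The $L^p$ norm of a Gaussian density with covariance $\Sigma$ is a constant times $(\det\Sigma)^{-1/(16n^2)}$. The kernel bounds therefore follow from (2). Since $5p/8<1$, Minkowski's inequality gives the bound on $\sigma$.

Finally, regard the two kernels in (A1) as elements of $L^1_{\rm loc}(dt\,dx)$. They depend continuously on $(s,y)$ and tend to zero as $|y|\to\infty$, uniformly in $s\in[t_0,t_*]$. They form a precompact set, so their closed absolutely convex hull is compact. ∎

**Lemma A2.** *Let $\nu>0$ be a smooth solution of $\partial_t\nu=L\nu$ on an open time interval. Let $0\le\theta\le1$, and suppose that $\lambda=(\partial_t-L)(\nu\theta)$ is a Radon measure. Then $X\theta\in L^2_{\rm loc}$. For every convex non-decreasing $\beta\in C^2[0,1]$,*
$$(\partial_t-L)\big(\nu\beta(\theta)\big)+D\nu\beta''(\theta)|X\theta|^2\le\beta'(1)\,\lambda^+. \tag{A2}$$

*Proof.* We have $(\partial_t-L)(\nu\theta)=\nu\mathcal P\theta$, where $\mathcal P=Y-D\Delta_B$ and $Y$ is a smooth vector field in $(t,x)$. Let a superscript $h$ denote mollification in $(t,x)$. The commutator lemma [22, Lemma II.1] states that $Y\theta^h-(Y\theta)^h\to0$ in $L^1_{\rm loc}$ for bounded $\theta$. Since $\Delta_B$ has constant coefficients, $\mathcal P\theta^h-(\lambda/\nu)^h\to0$ in $L^1_{\rm loc}$. Also,
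$$\mathcal P\beta(\theta^h)+D\beta''(\theta^h)|X\theta^h|^2=\beta'(\theta^h)\,\mathcal P\theta^h.$$
The choice $\beta(s)=s^2$ bounds $X\theta^h$ in $L^2_{\rm loc}$. Hence $X\theta\in L^2_{\rm loc}$ and $X\theta^h\to X\theta$ in that space. Passing to the limit gives (A2). ∎

Let $\nu$ and $L$ be as in Section 3. Suppose that $\theta$ is defined for all $t\in\mathbb R$ and has bounded time support, and that $\lambda$ is finite. Let $\zeta(x)\in[0,1]$ be smooth and constant outside a ball. For $K\ge1$, take $\beta(0)=0$ and $\beta'(s)=\ln(1+e^Ks)\le2K$. Test (A2) with $\zeta\chi_l$ and let $l\to\infty$. With $L^*$ the formal adjoint of $L$, this gives
$$D\iint\zeta\nu\,\frac{|X\theta|^2}{\theta+e^{-K}}\le2K\Big(\int\zeta\,d\lambda^++\iint\nu\theta\,|L^*\zeta|\Big). \tag{A3}$$

### 8.2 Existence of solutions

Let $P^k_{s,t}$ be the forward transition operators of $dx=(Ax+Bc_k)\,dt+\sqrt{2D_k}\,B\,dW$.

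We use the superposition principle [23, Theorem 2.5]. It states that a narrowly continuous probability solution of an FPK equation, with coefficients integrable against that solution, is the family of marginals of a solution of the martingale problem. Our coefficients are locally Lipschitz, so the diffusion is unique up to explosion. Hence the diffusion started from $\nu_k$ does not explode and has marginals $\nu_k$. It follows that $P^k_{s,t}$ preserves the constraint $0\le\sigma\le\epsilon_k\nu_k$. On this set it preserves mass and does not increase $L^1$ distances.

For $h>0$, consider the relaxation scheme (compare [14])
$$\sigma^k(t)=e^{-t/h}P^k_{0,t}\rho_0^k+\frac1h\int_0^te^{-(t-s)/h}P^k_{s,t}\rho^k(s)\,ds,\qquad \rho=\sum_{k\le\infty}\sigma^k.$$
We have $\sum_k|\rho^k-\tilde\rho^k|=|\rho-\tilde\rho|$. On each interval $[0,t_*]$, the map $\rho\mapsto\sum_k\sigma^k$ is therefore a contraction on families of probability densities, with constant $1-e^{-t_*/h}$ in $L^\infty_tL^1_x$. So the scheme has a global solution, and $0\le\sigma^k\le\epsilon_k\nu_k$.

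For $k\le\infty$, put
$$\mu_k^h=\frac1h\Big(\rho\wedge\Pi_k-\sum_{k\le j\le\infty}\sigma^j\Big).$$
This is nonnegative, because the sum is at most $\rho$ and at most $\Pi_k$. The scheme gives
$$\sum_{k\le j\le\infty}(\partial_t-L_j)\sigma^j=\delta_{t=0}\,(\rho_0\wedge\Pi_k(0))+\mu_k^h. \tag{A4}$$
Integrating, we get $\|\mu_k^h\|\le a_k(0)$ and $\sum_{j<k}\|\sigma^j(t)\|_1\le a_k(0)$.

Thus each $\sigma^k$ solves its linear equation with a source of mass at most $3$. By Lemma A1 and the bound $\sigma^k\le\epsilon_k\nu_k$, a diagonal subsequence converges in $L^1((0,t_*)\times\mathbb R^n)$ as $h\to0$, for all $k$ and $t_*$. The tails of $\sum_k\sigma^k$ are uniformly small in both directions, so $\rho$ converges to a family of probability densities.

Since $h\mu_k^h\to0$ in $L^1$, the limits satisfy $\sigma^k=\rho^k$. Passing to the limit in (A4) shows that (12) is nonnegative. ∎

### 8.3 Proof of Theorem 1 (iii)

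Constants may now depend on $r$, $N$, $T$ and $\rho_0$. Write $[k]=2+|k|$. Call a sequence *negligible* if it is $O([k]^{-q})$ for every $q$. Time integrals are over $[0,T']$, for a fixed $T'>T$. By (ii), $\rho^k$ and $\mu_k$ vanish for $t>T$ when $k\in\mathbb Z$.

*Step 1: moments.* For large negative $k$, (6) gives $\Pi_k\ge2^{|k|/2}$ on $\mathcal B(|k|)$. By admissibility, $a_k(0)$ is then negligible as $k\to-\infty$. Hence $\|\rho^k(t)\|_1\le\min(2^{-k},a_{k+1}(0))$ is negligible in both directions.

Split space at the radius $[k]^C$, and use $\rho^k\le\epsilon_k\nu_k$ and (6) outside. This shows that $\sup_t\int(1+|x|)^q\rho^k$ is negligible for every $q$. So all moments of $\rho$ are bounded, and $\sum_{k\le\infty}\iint\rho^k|v_k|^2<\infty$.

By Lemma A2, $X\theta_k\in L^2_{\rm loc}$ for $t>0$. It vanishes almost everywhere on $\{\theta_k\in\{0,1\}\}$, and at each point at most one layer is partly filled. Therefore
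$$\iint\frac{\big(\sum_k|F_k|\big)^2}{\rho}\le2\sum_k\iint\rho^k|v_k|^2+2\sum_k\iint E_k,\qquad E_k=\frac{|D_k\epsilon_k\nu_kX\theta_k|^2}{\rho}.$$
It remains to bound the last sum.

*Step 2: the bottom layer.* Apply (A2) on $\{t>0\}$ to $1-\theta_\infty=d/\pi$, for which $\lambda^+=0$. For $\delta>0$, take $\beta(0)=0$ and $\beta'(s)=\ln\frac{1+\delta}{1+\delta-s}$. Then $0\le\beta\le1$, and integration gives
$$\iint\pi\,\frac{|X\theta_\infty|^2}{\theta_\infty+\delta}\le1.$$
Letting $\delta\to0$, we get $\iint E_\infty\le1$.

*Step 3: the upper layers.* For $k\in\mathbb Z$, choose $j$ with $|k|<j\le[k]^C$ so large that the lower Gaussian bound for $\nu_j$ in (6) decays more slowly than the upper bound for $\nu_k$. Then $\Pi_{k+1}\ge\epsilon_j\nu_j\ge e^{-K}\epsilon_k\nu_k$, with $K=[k]^C$. Thus $\rho\ge\epsilon_k\nu_k(\theta_k+e^{-K})$ wherever $\theta_k>0$. By (A3),
$$\iint\zeta E_k\le[k]^C\Big(\int\zeta\rho_0^k+\int\zeta\,d\mu_k+\iint\rho^k|L_k^*\zeta|\Big). \tag{A5}$$
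With $\zeta=1$, this gives $\iint E_k\le[k]^Ca_{k+1}(0)$. The bound is finite for each $k$ and negligible as $k\to-\infty$.

*Step 4: the thin layers.* Let $k\to+\infty$. By H2, $\pi\ge2^{-k/2}$ on $\mathcal B(2\ell_k)$, where $\ell_k=k^{1/C}$. Inequality (A3), with $K=1$ and $\zeta=1$, gives $\epsilon_kD_k\iint\nu_k|X\theta_k|^2\le4$. Since $\rho\ge\pi$ wherever $\theta_k>0$, the integral of $E_k$ over $\{|x|\le2\ell_k\}$ is at most $[k]^C2^{-k/2}$.

For the exterior, take $\zeta=1-\chi_{\ell_k}$ in (A5). The first and third terms are negligible because $\rho^k\le2^{-k}\nu_k$. For the second, testing (12) with $\zeta$ gives
$$\int\zeta\,d\mu_k\le\sup_t\int\zeta\,\Pi_k+\sum_{k\le j\le\infty}\iint\epsilon_j\nu_j|L_j^*\zeta|.$$
The contributions of $\pi$ are supported in $\{|x|\ge\ell_k\}$ and are negligible by H2. The remaining contributions are at most $\sum_{j\ge k}2^{-j}[j]^C$. Hence $\iint E_k$ is negligible.

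*Step 5: the continuity equation.* We have shown that $\iint(\sum_k|F_k|)^2/\rho<\infty$. In particular, $\sum_kF_k$ converges in $L^1$. Since $X\rho^k=(c_k\rho^k-F_k)/D_k$, the series $X\rho=\sum_kX\rho^k$ also converges in $L^1$.

Weak derivatives of two functions agree almost everywhere on the set where the functions agree. So (11) holds with $u$ given by (9)–(10), and the energy is finite. Finally,
$$L_k\rho^k=-\operatorname{div}(Ax\rho^k+BF_k),\qquad \|\mu_k\|\le a_k(0)\to0\quad\text{as }k\to-\infty.$$
Letting $k\to-\infty$ in (12) gives (1) with initial density $\rho_0$. ∎
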